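\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{restate}{Theorem}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cR{\mathcal{R}}
\def\Ai{\operatorname{Ai}}
\def\Bi{\operatorname{Bi}}

\title{Scheduled Restart Momentum for Nonconvex Stochastic Gradient Descent: Sharp Rate and Divergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduled restart SGD (SRSGD) runs stochastic gradient descent with Nesterov's increasing momentum and clears the momentum every $F$ iterations. Its known guarantee for $L$-smooth nonconvex losses, $\min_{k\le K}\EE\|\nabla f(w^k)\|^2=O(s+1/(sK))$ at step size $s$, assumes that the expected loss rises only finitely often, relies on bounded gradients, and hides the role of $F$. In this paper, we remove both assumptions and determine the worst-case rate up to absolute constants. For initial gap $\Delta$ and noise variance $\sigma^2$, it is
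\[
\frac{LF\Delta}{K\log(1+sLF^2)}+\frac{sLF\sigma^2}{\log(2+sLF^2)}.
\]
The logarithm is a real gain: we prove that constant Nesterov momentum with the same step size and the same effective step size does not have it. We also locate the step size at which SRSGD fails. As $F\to\infty$, the threshold is $sLF=12+(\kappa+o(1))F^{-1/3}$, where $\kappa\approx19.45$ is determined by the first zero of the Airy function. Below the threshold, the rate above holds. Above it, the loss can tend to infinity in one dimension, even with exact gradients.
\end{abstract}

\section{Introduction}
A basic task in machine learning is to minimize an average of losses,
\begin{equation}\label{eq:erm}
\min_{w\in\RR^d} f(w),\qquad f(w):=\frac1N\sum_{i=1}^N f_i(w).
\end{equation}
For deep neural networks (DNNs), $f$ is nonconvex and its gradient is too expensive to evaluate at every iteration. Stochastic gradient descent (SGD) therefore uses a mini-batch estimate $\nabla f(w^k)+\xi^k$, where $\xi^k$ is the sampling error. It is usually combined with momentum \cite{polyak,nesterov}, for example as
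\begin{equation}\label{eq:alg}
\begin{aligned}
v^{k+1}&=w^k-s\big(\nabla f(w^k)+\xi^k\big),\\
w^{k+1}&=v^{k+1}+\theta_k(v^{k+1}-v^k),
\end{aligned}
\qquad v^0=w^0.
\end{equation}
Nesterov accelerated gradient (NAG) lets $\theta_k$ tend to one. This is optimal for smooth convex problems with exact gradients, but errors in the gradient build up \cite{devolder}. Wang et al.\ \cite{srsgd} addressed the problem with scheduled restart SGD (SRSGD), which is \eqref{eq:alg} with
\begin{equation}\label{eq:schedule}
\theta_k=\frac{k\bmod F}{(k\bmod F)+3}
\end{equation}
for an integer restart frequency $F\ge1$.

In their experiments, SRSGD trains DNNs better than constant momentum does, and it degrades when $F$ is too small or too large. Their convergence theorem shows no advantage over constant momentum and does not say how to choose $F$. It also rests on a hypothesis about the trajectory that cannot be checked before training. We are led to ask:

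\emph{Under smoothness and bounded variance alone, for which $s$ and $F$ does SRSGD converge, and at what rate?}

\paragraph{Contributions.}
We strengthen the convergence theorem of \cite{srsgd} to a sharp one, for the unmodified algorithm.
\begin{itemize}
\item We prove convergence \emph{with no hypothesis on the trajectory and no bound on the gradient}, and with explicit dependence on all parameters (Theorem~\ref{thm:upper}).
\item We prove a \emph{matching lower bound} for each choice of $s$ and $F$, logarithms included (Theorem~\ref{thm:lower}). This identifies the best constant restart frequency.
\item We find the \emph{divergence threshold to second order in $F$}, and show that the rate remains valid up to it (Theorems~\ref{thm:div} and~\ref{thm:upper}).
\item We show that SRSGD \emph{beats constant Nesterov momentum by a factor of order $\log(sLF^2)$} in the worst case, at equal step size and equal effective step size (Theorem~\ref{thm:const}).
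\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:review} recalls the available guarantees. Section~\ref{sec:main} states our results on divergence and convergence, and Section~\ref{sec:analysis} applies them to the choice of momentum. Section~\ref{sec:related} covers further literature and the origins of our tools, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, and $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. We write $\EE_k$ for expectation conditional on everything before $\xi^k$ is drawn. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. The Airy functions $\Ai$ and $\Bi$ are the standard solutions of $y''=xy$ \cite{dlmf}. The largest zero of $\Ai$ is $-a_*$, where $a_*=2.3381\ldots$, and we set
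\[
\kappa:=4\cdot3^{2/3}a_*\approx19.45.
\]

\section{Review: Momentum in Nonconvex SGD}\label{sec:review}
We use the following standard setting, which does not require the finite-sum form \eqref{eq:erm}.

\begin{assumption}\label{ass}
The function $f$ is $L$-smooth, $f(w^0)-\inf f\le\Delta$, and for all $k$ we have $\EE_k\xi^k=0$ and $\EE_k\|\xi^k\|^2\le\sigma^2$.
\end{assumption}

\subsection{SGD and Constant Momentum}
For $s\le1/L$, SGD satisfies $\min_{k\le K}\EE\|\nabla f(w^k)\|^2=O(\Delta/(sK)+sL\sigma^2)$ \cite{ghadimi}. After tuning $s$, this is optimal among stochastic first-order methods \cite{arjevani}. Guarantees of the same type hold for a constant momentum $\beta$ \cite{liu,mai,wangyurtsever}. In our normalization, the analysis of \cite{liu} needs $sL=O((1-\beta)^2)$. Since $1-\max_k\theta_k\asymp1/F$, the corresponding range for SRSGD is $sLF^2=O(1)$.

Arguments based on mechanical energy allow larger steps when the gradients are exact \cite{wen} or the noise is multiplicative \cite{gupta}. The condition of \cite{wen} reads $(1+sL)\max_k\theta_k^2<1$. For \eqref{eq:schedule}, this is $sLF<6+o(1)$.

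\subsection{Scheduled Restart Momentum}
Theorem~2 of \cite{srsgd} assumes that $s\le1/L$ and that the set $\{k:\EE f(w^{k+1})\ge\EE f(w^k)\}$ is finite. It concludes that
\begin{equation}\label{eq:old}
\min_{1\le k\le K}\EE\|\nabla f(w^k)\|^2=O\Big(s+\frac1{sK}\Big).
\end{equation}
The proof uses a uniform bound $R$ on the gradients, and the total increase $\bar R$ of the expected loss. Tracing its constants gives the order $(\Delta+\bar R)/(sK)+sLF^2R^2$. The quantity $\bar R$ is not estimated, and the second term remains even when there is no noise.

\section{Sharp Guarantees for SRSGD}\label{sec:main}
We first show that $s\le1/L$ is not enough for convergence. We then prove a rate on the other side of the obstruction, and show that this rate is attained.

\subsection{Divergence of SRSGD}
\begin{theorem}\label{thm:div}
For each $\eta>0$ there is $F_0$ with the following property. If $F\ge F_0$ and
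\[
sLF\ge12+(\kappa+\eta)F^{-1/3},
\]
then there is an $L$-smooth $f:\RR\to\RR$, bounded below and with bounded derivative, on which SRSGD with exact gradients and $w^0=0$ satisfies
\[
\inf_{k\ge0}|f'(w^k)|>0\qquad\text{and}\qquad f(w^k)\to+\infty.
\]
\end{theorem}

The proof is in Appendix~\ref{app:div}. Informally, the method feels a friction $3/n$ at the $n$-th iteration after a restart, as in the differential equation of \cite{su}. A nonconvex function can hide an uphill stretch between consecutive iterates, which acts as a negative friction $sL/4$. The two balance at $sLn=12$. To diverge, the method must also turn the excess kinetic energy into height before the next restart discards it. This takes about $F^{2/3}$ iterations, and its cost is the Airy term.

\subsection{Convergence of SRSGD}
Define
\begin{equation}\label{eq:rate}
\cR:=\frac{LF\Delta}{K\log(1+sLF^2)}+\frac{sLF\sigma^2}{\log(2+sLF^2)}.
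\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\{w^k\}$ be generated by SRSGD, and let $K\ge F$.
\begin{enumerate}
\item[(a)] For every $F\ge1$ and every $s>0$ with $sL\le\min\{1,12/(F+6)\}$,
\begin{equation}\label{eq:upper}
\min_{1\le k\le K}\EE\|\nabla f(w^k)\|^2\le C\cR.
\end{equation}
\item[(b)] For each $\eta>0$ there are $F_0$ and $C_\eta$, depending only on $\eta$, such that \eqref{eq:upper} holds with $C_\eta$ in place of $C$ whenever $F\ge F_0$ and $sLF\le12+(\kappa-\eta)F^{-1/3}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. In the range of the theorem, $sLF\le C\log(1+sLF^2)$, so $\cR\le C(\Delta/(sK)+sLF\sigma^2)$. Thus \eqref{eq:old} holds there with neither $R$ nor $\bar R$. For fixed $F$, the remaining step sizes are bounded away from zero, and for them \eqref{eq:old} says no more than the assumed gradient bound does. The rate has two regimes:
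\begin{equation}\label{eq:regimes}
\cR\asymp
\begin{cases}
\dfrac{\Delta}{sFK}+sLF\sigma^2,& sLF^2\le1,\\[3mm]
\dfrac{sLF}{\log(1+sLF^2)}\Big(\dfrac{\Delta}{sK}+\sigma^2\Big),& sLF^2\ge1.
\end{cases}
\end{equation}
In the first, SRSGD behaves like SGD with a step size of order $sF$. In the second, the iterates have time to oscillate between restarts. The logarithm is the sum of the friction $3/n$ over $(sL)^{-1/2}\le n\le F$.

\subsection{A Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Let $sL\le1$, $sLF\le13$, $K\ge\max\{F,1/(sLF)\}$ and $sF\sigma^2\le\Delta$. There is an instance of Assumption~\ref{ass}, in dimension at most $K+3$, on which SRSGD satisfies, with probability one,
\[
\|\nabla f(w^k)\|^2\ge c\cR\qquad\text{for all }0\le k\le K.
\]
If $\sigma=0$, dimension three suffices.
\end{theorem}

We prove this in Appendix~\ref{app:lower}. The first two conditions cover the range of Theorem~\ref{thm:upper}, once $F_0$ is large. The last two exclude only degenerate cases. If either fails, then $\cR\ge cL\Delta/\log(2+sLF^2)$, which is within a logarithm of the bound $\|\nabla f(w^0)\|^2\le2L\Delta$ available before any iteration.

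\section{Analysis of the Momentum Schedule}\label{sec:analysis}
\paragraph{Choice of Restart Frequency.}
Wang et al.\ \cite{srsgd} leave open the optimal restart schedule and its rate. For a constant frequency, it now suffices to minimize \eqref{eq:rate}.

\begin{corollary}\label{cor}
Fix $s\le1/L$ and $\Delta>0$. Up to an absolute factor, $\cR$ is minimized over $F\ge1$ by
\[
F_*=\max\Big\{1,\Big\lfloor\min\Big\{\frac1{\sqrt{sL}},\ \frac1{s\sigma}\sqrt{\frac{\Delta}{LK}}\Big\}\Big\rfloor\Big\},
\quad\text{where}\quad
\cR\asymp\sqrt{\frac Ls}\,\frac\Delta K+\sigma\sqrt{\frac{L\Delta}K}+sL\sigma^2.
\]
Here $1/0=\infty$. The pair $(s,F_*)$ satisfies the step size condition of Theorem~\ref{thm:upper}(a).
\end{corollary}

\begin{proof}
Put $x=F\sqrt{sL}$. The second line of \eqref{eq:regimes} depends on $F$ only through the factor $x/\log(1+x^2)\ge1$, so taking $x>1$ gains at most a constant. Minimizing the first line over $1\le F\le(sL)^{-1/2}$ gives the formulas, and rounding costs at most a factor of two. Finally, $sL(F_*+6)\le7$.
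\end{proof}

\paragraph{SRSGD vs.\ Constant Momentum.}
On a linear function, SRSGD moves on average by $s(F+7)/8$ times the gradient per iteration; see \eqref{eq:S}. The constant momentum $1-1/H$ moves asymptotically by $sH$ times the gradient. These effective step sizes agree when $H=(F+7)/8$.

\begin{theorem}\label{thm:const}
Run \eqref{eq:alg} with $\theta_k\equiv1-1/H$, where $18/\sqrt{sL}\le H\le13/(sL)$. Let $K\ge H$ and $sH\sigma^2\le\Delta$. There is an instance of Assumption~\ref{ass} on which, with probability one,
\[
\|\nabla f(w^k)\|^2\ge c\Big(\frac{LH\Delta}K+sLH\sigma^2\Big)\qquad\text{for all }0\le k\le K.
\]
\end{theorem}

The proof is in Appendix~\ref{app:const}. Suppose that Theorem~\ref{thm:upper}(a) applies, that $sF\sigma^2\le\Delta$, and that $sLF^2$ is large. Then the worst case of constant momentum with $H=(F+7)/8$ is at least $c\log(sLF^2)$ times that of SRSGD. At $s\asymp1/(LF)$, this factor is of order $\log F$. The comparison is for the best-iterate criterion of \eqref{eq:old} at matched parameters. When all parameters are tuned, both methods have the minimax rate of SGD, which cannot be improved \cite{arjevani}.

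\section{Additional Related Work}\label{sec:related}
Restart is a standard device in convex optimization \cite{odonoghue,su}. For nonconvex problems, \cite{zhou} studies flexible restarts of a different momentum scheme, \cite{lilin} accelerates NAG by adaptive restart under a Lipschitz Hessian, and \cite{elhishi} restarts stochastic methods under a Kurdyka--\L{}ojasiewicz inequality. Lower bounds for constant momentum in a matrix setting appear in \cite{tao}. Our results concern the fixed schedule \eqref{eq:schedule} under Assumption~\ref{ass} alone. We know of no earlier sharp rate or threshold for it.

Several of our tools come from earlier work. Lemma~\ref{lem:twopoint} is the interpolation inequality for smooth nonconvex functions \cite{taylor}, which underlies the exact rate of gradient descent in \cite{abbas}. Corrected mechanical energies are familiar in the study of momentum; see \cite{orvieto} for one based on the trapezoidal rule. Counterexamples are obtained by interpolating periodic trajectories in \cite{goujaud}. From Drori and Shamir's lower bounds for SGD \cite{drori} we take two ideas: placing each noise term in a fresh coordinate, and interpolating by a function that is bounded below (Lemma~\ref{lem:trunc}). We prove that lemma with the extension formula of \cite{azagra}. Lemma~\ref{lem:coercive} uses the classical method of positive solutions for Sturm--Liouville forms.

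\section{Conclusions}\label{sec:conclusion}
We determined the worst-case rate of SRSGD on smooth nonconvex functions under bounded variance, and the threshold beyond which the method can diverge. The rate gives the best constant restart frequency and a logarithmic advantage over constant momentum at matched parameters. Three questions remain: 1) the exact threshold for each finite $F$, since ours is asymptotic; 2) sharp rates when $s$ and $F$ vary during training; and 3) whether the noise term of the lower bound is attained in fixed dimension.

\appendix

\section{Preliminaries}\label{app:prelim}
Replacing $(f,\xi^k)$ by $(sf,s\xi^k)$ and the step size by $1$ leaves the iterates unchanged. It turns $(L,\Delta,\sigma)$ into $(sL,s\Delta,s\sigma)$, and it multiplies both $\|\nabla f\|^2$ and $\cR$ by $s^2$. In all appendices we therefore take \emph{step size $1$ and smoothness constant $h=sL\in(0,1]$}. Put
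\[
g_k=\nabla f(w^k),\quad z_k=g_k+\xi^k,\quad m_k=w^k-v^k,\quad p_k=v^{k+1}-v^k,\quad u_k=w^{k+1}-w^k.
\]
Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:rec}
m_0=0,\qquad p_k=m_k-z_k,\qquad m_{k+1}=\theta_kp_k,\qquad u_k=\theta_kp_k-z_k.
\end{equation}

\subsection{Smooth Interpolation}
\begin{lemma}[\cite{taylor}]\label{lem:twopoint}
Let $f$ be $h$-smooth, $g=\nabla f(x)$ and $g'=\nabla f(x+u)$. Then
\begin{equation}\label{eq:twopoint}
f(x+u)-f(x)\le\tfrac12\langle g+g',u\rangle+\tfrac h4\|u\|^2-\tfrac1{4h}\|g'-g\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $\phi=f+\frac h2\|\cdot\|^2$ is convex and $2h$-smooth. Hence
$\phi(x)\ge\phi(x+u)-\langle\nabla\phi(x+u),u\rangle+\frac1{4h}\|g'-g+hu\|^2$. Expanding gives \eqref{eq:twopoint}.
\end{proof}

\begin{lemma}\label{lem:tent}
Let $x_0\le x_1\le\cdots$ be a real sequence that is finite or tends to infinity, and suppose that $|g_{k+1}-g_k|\le h(x_{k+1}-x_k)$. There is an $h$-smooth $f:\RR\to\RR$ with $f(x_0)=0$ and $f'(x_k)=g_k$, for which \eqref{eq:twopoint} is an equality from each $x_k$ to $x_{k+1}$. If all $g_k\ge0$, then $f$ is nondecreasing.
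\end{lemma}
\begin{proof}
On $[x_k,x_{k+1}]$, set $f'(x)=\min\{g_k+h(x-x_k),\ g_{k+1}+h(x_{k+1}-x)\}$. Outside these intervals, extend $f'$ continuously by constants. The integral over $[x_k,x_{k+1}]$ is the right side of \eqref{eq:twopoint}.
\end{proof}

Given scalar sequences $g_k$ and $\xi^k$, compute $p_k$ and $u_k$ from \eqref{eq:rec}. We call the data \emph{admissible} if $|g_{k+1}-g_k|\le hu_k$ for all $k$. In that case, apply Lemma~\ref{lem:tent} with $x_k=\sum_{i<k}u_i$. By induction, the iterates from $w^0=0$ on the resulting function are $w^k=x_k$. We say that this function \emph{realizes} the data.

\begin{lemma}[cf.\ \cite{drori,azagra}]\label{lem:trunc}
Let $\tilde f$ be $h$-smooth, and let $X$ be a nonempty finite set on which $\tilde f-\frac1{2h}\|\nabla\tilde f\|^2\ge-\Delta$. There is an $h$-smooth $f\ge-\Delta$ with the same values and gradients as $\tilde f$ on $X$.
\end{lemma}
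\begin{proof}
For $x\in X$, let $U_x(y)=\tilde f(x)+\langle\nabla\tilde f(x),y-x\rangle+\frac h2\|y-x\|^2$. Then $U:=\min_{x\in X}U_x\ge\max\{\tilde f,-\Delta\}$. Let $q=\frac h2\|\cdot\|^2$ and $f=(U+q)^{**}-q$, where $*$ denotes convex conjugation. Since $\max\{\tilde f,-\Delta\}+q$ is convex, we have $\max\{\tilde f,-\Delta\}\le f\le U$. This gives the lower bound and the first-order agreement on $X$. The function $(U+q)^*=\max_x(U_x+q)^*$ is $\frac1{2h}$-strongly convex. So $f+q$ is convex and $2h$-smooth, which means that $f$ is $h$-smooth.
\end{proof}

\subsection{An Energy Inequality}
For any deterministic momenta $\theta_k\in[0,1]$, define
\[
V_k=f(w^k)+\tfrac14\|m_k-g_k\|^2+\tfrac14(1-h)\theta_k\|m_k\|^2\ \ge f(w^k),
\]
\[
\gamma_k=\frac{1+(1-h)\theta_k}4,\qquad A_k=\frac12-\frac h4+\gamma_k,\qquad B_k=\gamma_k-\theta_k^2\Big(\gamma_{k+1}+\frac h4\Big).
\]
Note that $\frac12\le A_k\le1$ and $B_k\le\frac12$, and that $A_k$ and $B_k$ are nonincreasing in $h$.

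\begin{lemma}\label{lem:energy}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:energy}
\EE V_{k+1}\le\EE V_k-\EE\big[A_k\|z_k\|^2+B_k\|p_k\|^2\big]+4\sigma^2.
\end{equation}
On a function realizing admissible data without noise,
\begin{equation}\label{eq:identity}
V_k-V_{k+1}=A_kg_k^2+B_kp_k^2+\frac{1-h}{4h}(g_{k+1}-g_k)^2.
\end{equation}
\end{lemma}
\begin{proof}
By induction the iterates have finite second moments, so all expectations exist. We drop the index $k$ and mark the index $k+1$ by a prime. We have $V=f(w)+\frac14\|g\|^2-\frac12\langle g,m\rangle+\gamma\|m\|^2$. Apply \eqref{eq:twopoint}. Since $u-m'=-g-\xi$,
\[
\tfrac14\|g'\|^2+\tfrac12\langle g',u-m'\rangle=\tfrac14\|g'-g\|^2-\tfrac14\|g\|^2-\tfrac12\langle g',\xi\rangle.
\]
Therefore
\begin{equation}\label{eq:onestep}
V'-V\le\Psi-\frac{1-h}{4h}\|g'-g\|^2-\frac12\langle g',\xi\rangle,
\end{equation}
with equality whenever \eqref{eq:twopoint} is an equality, where
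\[
\Psi=\tfrac12\langle g,u+m\rangle-\tfrac12\|g\|^2+\tfrac h4\|u\|^2+\gamma'\theta^2\|p\|^2-\gamma\|m\|^2.
\]
If $\xi=0$, substitute $m=p+g$ and $u=\theta p-g$. The coefficient of $\langle g,p\rangle$ is $(1+\theta-h\theta)/2-2\gamma=0$, and we obtain $\Psi=-A\|g\|^2-B\|p\|^2$. This proves \eqref{eq:identity}.

In general, $p=\EE_kp-\xi$ and $u=\EE_ku-(1+\theta)\xi$. The same calculation gives
\begin{align*}
\EE_k\Psi&=-A\|g\|^2-B\|\EE_kp\|^2+\big(\tfrac h4(1+\theta)^2+\gamma'\theta^2\big)\EE_k\|\xi\|^2\\
&=-A\,\EE_k\|z\|^2-B\,\EE_k\|p\|^2+\big(A+\gamma+\tfrac h4(1+2\theta)\big)\EE_k\|\xi\|^2.
\end{align*}
The last coefficient is at most $9/4$. Finally,
\[
-\tfrac12\EE_k\langle g',\xi\rangle=-\tfrac12\EE_k\langle g'-\nabla f(\EE_kw'),\xi\rangle\le\tfrac12h(1+\theta)\sigma^2\le\sigma^2.
\]
Inserting these bounds in \eqref{eq:onestep} proves \eqref{eq:energy}.
\end{proof}

\subsection{One Restart Cycle}
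For SRSGD, iteration $0$ is a plain SGD step. For $e\ge0$, \emph{cycle} $e$ consists of the iterations $k=eF+n$ with \emph{age} $n\in\{1,\dots,F\}$. Within a cycle, we index all quantities by age. Thus $m_1=0$, $\theta_n=n/(n+3)$ for $0\le n<F$, and $\theta_F=0$. With $\pi_n=n(n+1)(n+2)$, recursion \eqref{eq:rec} gives
\begin{equation}\label{eq:solve}
z_n=\theta_{n-1}p_{n-1}-p_n,\qquad p_n=-\sum_{i=1}^n\frac{\pi_i}{\pi_n}z_i,\qquad\sum_{i=1}^n\frac{\pi_i}{\pi_n}=\frac{n+3}4.
\end{equation}
Since $w=v$ at the start of every cycle, the displacement over one cycle is
\begin{equation}\label{eq:S}
\sum_{n=1}^Fp_n=-\sum_{i=1}^Ft_iz_i,\qquad t_i:=\sum_{n=i}^F\frac{\pi_i}{\pi_n},\qquad S:=\sum_{i=1}^Ft_i=\frac{F(F+7)}8\in\Big[\frac{F^2}8,F^2\Big].
\end{equation}
Define
\[
b_n=\frac{12n^2+45n+36-hn(n^2+10n+12)}{4(n+3)^2(n+4)}.
\]
Substituting the momenta in the definition of $B_n$ gives
\begin{equation}\label{eq:B}
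B_n=b_n\quad(n\le F-2),\qquad B_{F-1}=b_{F-1}+\frac{(1-h)F}{4(F+3)}\theta_{F-1}^2\quad(F\ge2),\qquad B_F=\frac14.
\end{equation}
At $h=0$ we have $\frac1{4n}\le b_n\le\frac3n$. Moreover, $12n(n^2+10n+12)\le(n+7)(12n^2+45n+36)$. Hence
\begin{equation}\label{eq:bbounds}
b_n\le\frac3n,\qquad\text{and}\qquad b_n\ge\frac{1-h(n+7)/12}{4n}\quad\text{if }h(n+7)\le12.
\end{equation}
Near the threshold we use the parameters
\[
\tau=(3/F^2)^{1/3},\qquad h_a=\frac{12}F+4a\tau^2,\qquad\text{so that}\quad h_aF=12+4\cdot3^{2/3}a\,F^{-1/3}.
\]
We have $b_n=3/n-h/4+O(n^{-2})$. So for $h=h_a$, with $a$ fixed and $F\to\infty$,
\begin{equation}\label{eq:airy}
b_{F-i}=\tau^2\Big(\frac{F}{F-i}\,\tau i-a+o(1)\Big),\qquad A_{F-i}=1-o(1),\qquad\text{uniformly for }1\le i\le F/2.
\end{equation}

\section{Divergence of SRSGD}\label{app:div}
\begin{lemma}\label{lem:bump}
For each $a>a_*$ there is a smooth $\phi\ge0$, compactly supported in $(0,\infty)$, such that $|\phi''|=O(\sqrt\phi)$ uniformly and
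\[
E(\phi):=\int_0^\infty\big(\phi'(x)^2+(x-a)\phi(x)^2\big)\,dx<0.
\]
\end{lemma}
\begin{proof}
The function $\psi(x)=\Ai(x-a_*)$ vanishes at $0$, is positive on $(0,\infty)$, decays faster than exponentially, and solves $\psi''=(x-a_*)\psi$. Let $\zeta$ be a smooth cutoff that rises from $0$ to $1$ on $[\delta,2\delta]$ with slope $O(1/\delta)$, and returns to $0$ on $[1/\delta,1/\delta+1]$ with slope $O(1)$. Put $\phi=\zeta^4\psi$. Integration by parts gives
\[
E(\phi)=\int\big((\zeta^4)'\big)^2\psi^2-(a-a_*)\int\phi^2.
\]
As $\delta\to0$, the first integral is $O(\delta)$ and the second has a positive limit. Fix $\delta$ so that $E(\phi)<0$. The function $\chi=\zeta\psi^{1/4}$ is smooth and compactly supported, and $\phi=\chi^4$. Hence $|\phi''|=O(\chi^2)=O(\sqrt\phi)$.
\end{proof}

An $h$-smooth function is also smooth with any larger constant. So it suffices to prove Theorem~\ref{thm:div} when its step size condition is an equality.

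\begin{restate}[Theorem~\ref{thm:div}, normalized]
Let $a>a_*$ and $h=h_a$. For all large $F$, there is an $h$-smooth $f:\RR\to\RR$, bounded below and with bounded derivative, whose noiseless SRSGD iterates from $0$ satisfy $\inf_k|g_k|>0$ and $f(w^k)\to+\infty$.
\end{restate}
\begin{proof}
Take $\phi$ from Lemma~\ref{lem:bump}, extended by zero to $\RR$. Implied constants in this proof may depend on $a$ and $\phi$. Let $y_n=\tau(F-n)$ and $\phi_n=\phi(y_n)$. For a parameter $t\in[1,2]$, prescribe in every cycle
\[
p_n=\phi_n+tF^{-3/2}(n+3),\qquad g_n=\theta_{n-1}p_{n-1}-p_n=\theta_{n-1}\phi_{n-1}-\phi_n-4tF^{-3/2}.
\]
At iteration $0$, use the gradient $g_1$. Only finitely many $t$ make some $g_n$ vanish, and we fix a $t$ that avoids them.

\emph{Admissibility.} Let $W$ be the set of ages $n$ for which $\phi_{n-1},\phi_n,\phi_{n+1}$ are not all zero. For large $F$ we have $W\subset[F-O(1/\tau),F-2]$. For $n\notin W$, we have $g_n=g_{n+1}=-4tF^{-3/2}$ and $u_n=\theta_np_n-g_n>0$. This includes the passage from one cycle to the next, and the same holds at iteration $0$.

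For $n\in W$, use $\theta_{n-1}=1-3/(n+2)$, $\tau\asymp F^{-2/3}$ and Taylor's formula to get
\begin{equation}\label{eq:taylor}
g_n=\tau\phi'(y_n)+O(F^{-1}),\qquad g_{n+1}-g_n=-\tau^2\phi''(y_n)+O(F^{-5/3}).
\end{equation}
In particular $g_n=o(F^{-1/2})$, so $u_n\ge\frac12(\phi_n+F^{-1/2})$ for large $F$. Also $\sqrt{\phi_n}\le F^{1/4}(\phi_n+F^{-1/2})$. Therefore
\[
|g_{n+1}-g_n|=O\big(F^{-4/3+1/4}+F^{-5/3+1/2}\big)\,u_n=O(F^{-13/12})\,u_n\le hu_n.
\]
The data are admissible. Let $f$ realize them.

\emph{Change of energy over a cycle.} We sum \eqref{eq:identity} over $1\le n\le F$. By \eqref{eq:taylor}, the gradient differences contribute $O(F\tau^4|W|)=O(1/F)$. By \eqref{eq:B} and \eqref{eq:bbounds}, the other terms with $n\notin W$ contribute at most
\[
O(F^{-2})+O\Big(\sum_{n\le F}\frac{(n+3)^2}{nF^3}\Big)+\tfrac12(p_{F-1}^2+p_F^2)=O(1/F).
\]
Uniformly for $n\in W$, \eqref{eq:airy} and \eqref{eq:taylor} give
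\[
A_ng_n^2+B_np_n^2=\tau^2\big(\phi'(y_n)^2+(y_n-a)\phi(y_n)^2+o(1)\big).
\]
These terms form a Riemann sum equal to $\tau(E(\phi)+o(1))$. Since $1/F=o(\tau)$ and $E(\phi)<0$, the total is negative for large $F$. So $V$ increases by the same positive amount in every cycle.

At the start of every cycle, $V-f=g_1^2/4$. Hence $f$ increases by that amount too. The function $f'$ is thus periodic on $[w^1,\infty)$ with positive mean, and it is a negative constant on $(-\infty,0]$. It follows that $f'$ is bounded, $f$ is bounded below, and $f(w^k)\to+\infty$. The gradients $g_k$ take finitely many values, none of them zero.
\end{proof}

\section{Convergence of SRSGD}\label{app:upper}
For vectors $p_1,\dots,p_F$, let $z_n=\theta_{n-1}p_{n-1}-p_n$ and
\[
Q=\sum_{n=1}^F\big(A_n\|z_n\|^2+B_n\|p_n\|^2\big).
\]
The first lemma bounds $Q$ from below. Near the threshold some $B_n$ are negative, so the cycle has to be treated as a whole.

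\begin{lemma}\label{lem:coercive}
The inequality
\begin{equation}\label{eq:coercive}
Q\ge\epsilon\Big(\sum_{n=1}^F\|z_n\|^2+\sum_{1\le n<F/2}\frac{\|p_n\|^2}n\Big)
\end{equation}
holds for all $p_1,\dots,p_F$ in each of the following cases:
\begin{enumerate}
\item[(a)] $h(F+6)\le12$, with $\epsilon=1/36$;
\item[(b)] $h\le h_a$ for some $0<a<a_*$, and $F\ge F_0(a)$, with $\epsilon=\epsilon(a)>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $A_n\ge\frac12$, and all $B_n\ge0$ by \eqref{eq:B} and \eqref{eq:bbounds}. If $1\le n<F/2$, then $F\ge3$ and $n+7\le(F+13)/2\le\frac89(F+6)$. So $B_n\ge1/(36n)$.

(b) By monotonicity in $h$, we may take $h=h_a$. Choose $a'\in(a,a_*)$ and $\epsilon\in(0,\frac1{12}]$ with $(1-3\epsilon)a'>a$. For large $F$ and $n<F/2$, \eqref{eq:bbounds} gives $B_n\ge1/(12n)$. Write $y_i=p_{F-i}$. It remains to show that
\[
Q':=\sum_{n=1}^F(A_n-\epsilon)\|z_n\|^2+\sum_{0\le i\le F/2}B_{F-i}\|y_i\|^2\ge0.
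\]
Recall that $\Ai>0$ on $[-a',\infty)$ and $\Bi>0$ on $[0,\infty)$, and that $\Bi(x)\to\infty$ as $x\to\infty$. So for small $\delta>0$, the function
\[
\psi(x)=\Ai(x-a')+\delta\Bi(x-a')
\]
is positive on $[0,\infty)$ and has $\psi'(X)>0$ at some $X>a'$. It solves $\psi''=(x-a')\psi$. Let $\psi_i=\psi(\tau i)$ and $I=\lceil X/\tau\rceil$, and note that $I=o(F)$.

For $2\le i\le I$, we have $z_{F-i+1}=(y_i-y_{i-1})-(1-\theta_{F-i})y_i$ with $1-\theta_{F-i}=O(1/F)$. Young's inequality and \eqref{eq:airy} give
\begin{align*}
(A_{F-i+1}-\epsilon)\|z_{F-i+1}\|^2&\ge(1-3\epsilon)\|y_i-y_{i-1}\|^2-o(\tau^2)\|y_i\|^2,\\
\|y_i-y_{i-1}\|^2&\ge\Big(1-\frac{\psi_{i-1}}{\psi_i}\Big)\|y_i\|^2+\Big(1-\frac{\psi_i}{\psi_{i-1}}\Big)\|y_{i-1}\|^2.
\end{align*}
Sum these over $2\le i\le I$, and drop the other terms $(A_n-\epsilon)\|z_n\|^2\ge0$. We obtain $Q'\ge\sum_{0\le i\le F/2}r_i\|y_i\|^2$ with the following coefficients.
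\begin{itemize}
\item By \eqref{eq:B} and $\psi_2/\psi_1\to1$, we have $r_0=\frac14$ and $r_1=\frac14+o(1)$.
\item For $1<i<I$, we have $(2\psi_i-\psi_{i-1}-\psi_{i+1})/\psi_i=\tau^2(a'-\tau i+o(1))$ uniformly. By \eqref{eq:airy},
\[
r_i\ge\tau^2\big((1-3\epsilon)(a'-\tau i)+\tau i-a-o(1)\big)\ge\tau^2\big((1-3\epsilon)a'-a-o(1)\big).
\]
\item For $i\ge I$, we have $r_i\ge\tau^2(X-a-o(1))$. At $i=I$ this uses $\psi_I\ge\psi_{I-1}$, which follows from $\psi'(X)>0$.
\end{itemize}
All $r_i$ are positive for large $F$.
\end{proof}

The next lemma converts the velocity terms in \eqref{eq:coercive} into gradient terms. It is the source of the logarithm. From now on, let
\[
\Lambda=\log(1+hF^2).
\]

\begin{lemma}\label{lem:weights}
There are weights $\lambda_1,\dots,\lambda_F\ge0$, depending only on $h$ and $F$, such that $\sum_n(1+\lambda_n)\ge c\Lambda/h$ and, in every cycle of SRSGD,
\begin{equation}\label{eq:weights}
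\sum_{n=1}^F\lambda_n\EE\|g_n\|^2\le\sum_{1\le n<F/2}\EE\Big[\frac{39}n\|p_n\|^2+\|z_n\|^2\Big].
\end{equation}
\end{lemma}
\begin{proof}
Let $J=\lceil F/2\rceil$, $\alpha(t)=t/(1+ht^2)$, $q_n=(1-n/J)_+$ and $\lambda_n=\alpha(n)q_n^2$. The noise is conditionally centered, so $\EE\|g_n\|^2=\EE\langle g_n,\theta_{n-1}p_{n-1}-p_n\rangle$. Since $\theta_0=0$ and $\lambda_n=0$ for $n\ge J$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_n\lambda_n\EE\|g_n\|^2=\sum_{n=1}^{J-1}\EE\big[(\theta_n\lambda_{n+1}-\lambda_n)\langle g_n,p_n\rangle+\theta_n\lambda_{n+1}\langle g_{n+1}-g_n,p_n\rangle\big].
\end{equation}
Fix $1\le n<J$. From $|\alpha'(t)|\le1/(1+ht^2)$ we get $|\alpha(n+1)-\alpha(n)|\le\alpha(n)/n$. Also $0\le q_n^2-q_{n+1}^2\le2q_n/n$. So each of $|\lambda_{n+1}-\lambda_n|$ and $(1-\theta_n)\lambda_{n+1}$ is at most $3\alpha(n)q_n/n$. As $\alpha(n)\le n$,
\[
|\theta_n\lambda_{n+1}-\lambda_n|\le6\alpha(n)q_n/n\le6\sqrt{\lambda_n/n}.
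\]
The first term in the bracket of \eqref{eq:parts} is thus at most $\frac12\lambda_n\|g_n\|^2+\frac{18}n\|p_n\|^2$. For the second, use $\lambda_{n+1}\le1/(hn)$ and $\|g_{n+1}-g_n\|\le h\|u_n\|\le h(\|p_n\|+\|z_n\|)$. It is at most $\frac3{2n}\|p_n\|^2+\frac12\|z_n\|^2$. Rearranging proves \eqref{eq:weights}.

We now bound the total weight. If $F<4$, then $\Lambda/h\le F^2\le3F$, which suffices. Otherwise let $I=\lfloor F/4\rfloor\ge F/7$. For $n\le I$ we have $q_n\ge\frac12$, and $\alpha(t)\le4\alpha(n)$ on $[n-1,n]$. Hence
\[
\sum_n\lambda_n\ge\frac1{16}\int_0^I\alpha(t)\,dt=\frac{\log(1+hI^2)}{32h}\ge\frac{\Lambda}{32\cdot49\,h}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:coercive}, both parts of Theorem~\ref{thm:upper} follow from the next statement.

\begin{restate}[Theorem~\ref{thm:upper}, normalized]
Suppose that Assumption~\ref{ass} holds, that \eqref{eq:coercive} holds with some $\epsilon\in(0,1]$, and that $K\ge F$. Then
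\[
\min_{1\le k\le K}\EE\|g_k\|^2\le\frac C\epsilon\Big(\frac{hF\Delta}{K\Lambda}+\frac{hF\sigma^2}{\log(2+hF^2)}\Big).
\]
\end{restate}
\begin{proof}
Replacing $K$ by $F\lfloor K/F\rfloor\ge K/2$, we may assume that $K=MF$ for an integer $M$. Let $Q_e$ be the value of $Q$ in cycle $e$. Since $\|g_0\|^2\le2h\Delta$, we have $V_0-\inf f\le\frac32\Delta$. Sum \eqref{eq:energy} over $0\le k\le K$, using $V_{K+1}\ge\inf f$ and $B_0=\frac14\ge0$:
\begin{equation}\label{eq:budget}
\sum_{e=0}^{M-1}\EE Q_e\le\tfrac32\Delta+4(K+1)\sigma^2\le8(\Delta+K\sigma^2).
\end{equation}

\emph{Case $hF^2\ge1$.} Combining \eqref{eq:coercive}, \eqref{eq:weights} and $\EE\|g_n\|^2\le\EE\|z_n\|^2$ gives
\[
\sum_{n=1}^F(1+\lambda_n)\EE\|g_{eF+n}\|^2\le\frac{39}\epsilon\,\EE Q_e.
\]
Sum over $e$ and divide by the total weight, which is at least $cM\Lambda/h$. By \eqref{eq:budget},
\[
\min_{1\le k\le K}\EE\|g_k\|^2\le\frac{ChF}{\epsilon\Lambda}\Big(\frac\Delta K+\sigma^2\Big).
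\]
This is the claim, because $\Lambda\asymp\log(2+hF^2)$ in this case.

\emph{Case $hF^2<1$.} For $1\le n<F$ we have $h(n+7)\le(F+6)/F^2\le2$. So \eqref{eq:B} and \eqref{eq:bbounds} give $B_n\ge1/(5n)$ for all $n\le F$. Fix a cycle $e$. Let $x$ be its first iterate, let $x^+$ be the first iterate of the next cycle, and let $\Gamma=\sum_n\|p_n\|$. Then $\Gamma^2\le5F^2Q_e$ and $\|x^+-x\|\le\Gamma$. Every iterate of the cycle is within $2\Gamma$ of $x$, so
\[
\langle g_1,g_i\rangle\ge\tfrac12\|g_1\|^2-\tfrac12\|g_i-g_1\|^2\ge\tfrac12\|g_1\|^2-2h^2\Gamma^2.
\]
Smoothness, \eqref{eq:S} and $Sh\le1$ now give
\[
\EE f(x^+)-\EE f(x)\le-\sum_it_i\EE\langle g_1,g_i\rangle+\frac h2\EE\Gamma^2\le-\frac S2\EE\|g_1\|^2+15hF^2\,\EE Q_e.
\]
The initial SGD step satisfies $\EE f(w^1)\le f(w^0)+h\sigma^2/2$. Summing over cycles and using \eqref{eq:budget},
\[
\frac{KF}{16}\min_{1\le k\le K}\EE\|g_k\|^2\le\Delta+\frac{h\sigma^2}2+120hF^2(\Delta+K\sigma^2).
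\]
So the minimum is at most $C(\Delta/(KF)+hF\sigma^2)$. This is the claim, because $\Lambda\le hF^2<1$.
\end{proof}

\section{Lower Bound for SRSGD}\label{app:lower}
The instance has two parts. Three coordinates keep the gradient large while the loss falls slowly. The other coordinates turn the noise into an increase of the loss. Let $\mu=\min\{1,hF^2\}$.

\begin{lemma}\label{lem:slow}
If $hF\le13$, there is an $h$-smooth $\Phi:\RR^3\to\RR$ with $\Phi(0)=0$ whose noiseless SRSGD iterates from $0$ satisfy, for all $k\ge0$,
\[
1\le\|\nabla\Phi(w^k)\|^2\le C,\qquad\Phi(w^k)\ge-C(1+k/F)\Lambda/h.
\]
\end{lemma}
\begin{proof}
Let $\ell=\lceil8/\sqrt h\rceil$, so that $8\le\ell\le9/\sqrt h$. If $F<2\ell$, take $\Phi$ linear with a unit gradient. The loss decreases monotonically, by $1$ at iteration $0$ and by $S\le F^2$ in each cycle. This suffices, since $hF^2\le324$ implies $F^2\le C\Lambda/h$.

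Now let $F\ge2\ell$. Choose $\omega\in[1/\ell,8/\ell]$ with $\omega(F-\ell)\in2\pi\mathbb Z$. For the coordinate $r\in\{0,1,2\}$, prescribe in every cycle
\begin{equation}\label{eq:osc}
g_n=-40\rho_n+\cos\Big(\omega(n-\ell)_++\frac{2\pi r}3\Big),\qquad
\rho_n=\max\Big\{\min\Big\{1,\frac\ell n\Big\},\ 1-\frac{F-n}\ell\Big\}.
\end{equation}
Use $g_1$ at iteration $0$. Note that $g_F=g_1$. The squares of the three coordinates add up to $4800\rho_n^2+\frac32$, which gives the gradient bounds.

\emph{Velocities.} Let $\nu_n=\min\{n,\ell\}$. We claim that
\[
\frac{\nu_n}4\le\sum_{i\le n}\frac{\pi_i}{\pi_n}\rho_i\le2\nu_n.
\]
The lower bound follows from $\rho_i\ge\nu_n/n$ and \eqref{eq:solve}. The sum is at most $n$. It is also at most $2\ell$, because $\pi_i/\pi_n\le i/n$ and $\rho_i\le\ell/i+(1-(F-i)/\ell)_+$. This proves the claim.

The weights $\pi_i/\pi_n$ increase to $1$. By Abel summation, the weighted sum of the cosines is a convex combination of their unweighted sums over intervals $[j,n]$. Its absolute value is thus at most $\min\{n,\ell+1/\sin(\omega/2)\}\le5\nu_n$. By \eqref{eq:solve},
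\[
5\nu_n\le p_n\le85\nu_n.
\]

\emph{Admissibility.} At iteration $0$, at ages $n<\ell$ and at age $F$, the gradient is negative and equals the next one. The step $u$ is then positive. For $\ell\le n<F$, we have $u_n\ge\frac52\ell-1\ge2\ell$ and $|g_{n+1}-g_n|\le48/\ell\le2h\ell$. So each coordinate is admissible. Let $\Phi$ be the sum of the three realizing functions, each acting on its own coordinate.

\emph{Loss.} In each coordinate, \eqref{eq:identity} and \eqref{eq:bbounds} bound the decrease of $V$ by $C(1+\nu_n^2/n)$ at ages $n\le F-2$. At the last two ages and at iteration $0$, the decrease is at most $C\ell^2$. Over a cycle, these bounds add up to at most
\[
C\big(F+\ell^2+\ell^2\log(F/\ell)\big)\le C\Lambda/h,
\]
where we used $F\le13/h$ and $\Lambda\ge1$. Finally, $V_0\ge0$, and $V_k$ exceeds the loss by at most $C\ell^2\le C\Lambda/h$.
\end{proof}

\begin{lemma}\label{lem:kick}
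There is a set of at least $F/4$ ages with the following property. For each iteration $j\ge1$ of such an age, there is an even $h$-smooth $P_j:\RR\to[0,\infty)$ with $P_j(0)=0$. If SRSGD is run on $P_j$ from $0$, with noise $\pm\sigma$ at iteration $j$ and no other noise, then $P_j'=0$ and $P_j\ge c\mu\sigma^2$ at all iterates of the later cycles.
\end{lemma}
\begin{proof}
Let $T=2\lfloor\frac18\min\{F,h^{-1/2}\}\rfloor$, so that $T\le F/4$ and $hT^2\le1/16$. We use the ages $n\in[F/2,F-T]$. There are $\lfloor F/2\rfloor+1-T\ge F/4$ of them. Let $j$ have such an age $n$, and take $\xi^j=-\sigma$. Prescribe
\begin{equation}\label{eq:kick}
g_{j+i}=\frac{h\sigma}{32}\min\{i,T-i\}\quad(0\le i\le T),\qquad g_k=0\quad\text{otherwise}.
\end{equation}
Then $\sum_kg_k=h\sigma T^2/128\le\sigma/2048$. Since $\pi_n/\pi_F\ge\frac18$, \eqref{eq:solve} shows that $p_k\ge\sigma/9$ from iteration $j$ to the end of its cycle. We have $u_j\ge\sigma$, and $u_k=0$ both before iteration $j$ and in the later cycles.

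If $T=0$, all gradients vanish and all $u_k\ge0$, so the data are admissible. By equality in \eqref{eq:twopoint}, the realizing function gains at least $h\sigma^2/4$. In this case $F<8$ or $h>1/64$, so $\mu\le64h$.

If $T\ge2$, then $F\ge8$ and $n\ge4$. At the ages strictly between $n$ and $F$, the momentum is at least $\frac12$, and $u_k\ge\sigma/18-\sigma/2048\ge\sigma/32$. From age $F$ onward, $g_k=u_k=0$. Since $|g_{k+1}-g_k|\le h\sigma/32$, the data are admissible. The realizing function gains at least
\[
\sum_k\frac{g_k+g_{k+1}}2\,u_k\ge\frac\sigma{32}\cdot\frac{h\sigma T^2}{128}\ge c\mu\sigma^2,
\]
because $T\ge\frac18\min\{F,h^{-1/2}\}$.

In both cases, the function is nondecreasing on $[0,\infty)$, with value and derivative $0$ at $0$. Let $P_j$ be its even extension. The other sign of the noise gives the mirror image of the trajectory.
\end{proof}

\begin{restate}[Theorem~\ref{thm:lower}, normalized]
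Let $hF\le13$, $F/K\le\mu$ and $F\sigma^2\le\Delta$. There is an instance of Assumption~\ref{ass}, in dimension at most $K+3$, on which $\|g_k\|^2\ge c\cR$ for all $k\le K$ with probability one.
\end{restate}
\begin{proof}
We may assume $\Delta>0$. For a small absolute constant $c_0$, define $G>0$ by
\[
G^2=c_0\frac h\Lambda\Big(\frac{F\Delta}K+\mu F\sigma^2\Big).
\]
Since $\mu/\Lambda\asymp1/\log(2+hF^2)$, we have $G^2\asymp c_0\cR$. Let $\mathcal J$ be the set of iterations $1\le j\le K$ covered by Lemma~\ref{lem:kick}, or the empty set if $\sigma=0$. Define the $h$-smooth function
\[
\tilde f(x,y)=G^2\Phi(x/G)+\sum_{j\in\mathcal J}P_j(y_j),\qquad x\in\RR^3,\ y\in\RR^{\mathcal J}.
\]
Start at $0$. At iteration $j\in\mathcal J$, let the noise be $\pm\sigma$ in the coordinate $y_j$, with independent fair signs. At other iterations there is no noise. The blocks evolve separately, so Lemma~\ref{lem:slow} gives $\|\nabla\tilde f(w^k)\|^2\ge G^2$.

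It remains to make the function bounded below. Let $k\le K$, and let $e$ be the number of cycles completed before iteration $k$. Then $e\le K/F$ and $k\le(e+1)F$. Each $P_j$ is nonnegative and $h$-smooth, so $P_j-(P_j')^2/(2h)\ge0$ everywhere. Lemmas~\ref{lem:slow} and~\ref{lem:kick} therefore give absolute constants $C_1,c_1>0$ with
\[
\tilde f(w^k)-\frac{\|\nabla\tilde f(w^k)\|^2}{2h}\ge-\frac{C_1G^2(1+\Lambda)}h-e\Big(\frac{C_1G^2\Lambda}h-c_1\mu F\sigma^2\Big).
\]
We have $(1+\Lambda)/\Lambda\le3/\mu$, $F/K\le\mu$ and $F\sigma^2\le\Delta$. So the first term on the right is at least $-6C_1c_0\Delta$. If $C_1c_0\le c_1$, the second is at least $-C_1c_0\Delta$. For small $c_0$, their sum is at least $-\Delta$.

Apply Lemma~\ref{lem:trunc} to the finite set of points reachable up to iteration $K$. The resulting $f$ has $f(0)-\inf f\le\Delta$. For every choice of signs, it has the same iterates and gradients as $\tilde f$ up to iteration $K$.
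\end{proof}

\section{Lower Bound for Constant Momentum}\label{app:const}
\begin{restate}[Theorem~\ref{thm:const}, normalized]
Let $\theta_k\equiv\beta=1-1/H$, with $18/\sqrt h\le H\le13/h$, $K\ge H$ and $H\sigma^2\le\Delta$. There is an instance of Assumption~\ref{ass} on which $\|g_k\|^2\ge chH(\Delta/K+\sigma^2)$ for all $k\le K$ with probability one.
\end{restate}
\begin{proof}
The hypotheses imply $h<1$. Now $p_k=-\sum_{i=0}^k\beta^{k-i}z_i$ and $B_k\le\frac12(1-\beta^2)\le1/H$. Let $\ell=\lceil8/\sqrt h\rceil$. Then $\ell\le H/2$, so $\beta^\ell\ge\frac12$.

\emph{The first three coordinates.} Prescribe $g_k$ for all $k\ge0$ by the first formula in \eqref{eq:osc}, with
\[
\omega=1/\ell,\qquad\rho_k=\max\big\{\ell/H,\ \min\{1,2-k/\ell\}\big\}.
\]
Let $\nu_k=\min\{k+1,\ell\}$ and $D_k=\sum_{i\le k}\beta^{k-i}\rho_i$. For $k<\ell$ we have $D_k\ge\nu_k/2$. This persists for $k\ge\ell$, since $D_k\ge\beta D_{k-1}+\ell/H$. Also $D_k\le3\ell$. Abel summation bounds the weighted sum of the cosines by $5\nu_k$, as in Lemma~\ref{lem:slow}. Thus $5\nu_k\le p_k\le125\ell$.

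For $k<\ell$, we have $g_{k+1}=g_k<0$ and $u_k>0$. For $k\ge\ell$, we have $u_k\ge2\ell$ and $|g_{k+1}-g_k|\le41/\ell\le hu_k$. So the data are admissible. By \eqref{eq:identity}, the energy falls by at most $C(1+\ell^2/H)\le C/(hH)$ per iteration, and it exceeds the loss by at most $C/h$. The sum $\Phi$ of the three realizing functions therefore satisfies
\[
1\le\|\nabla\Phi(w^k)\|^2\le C,\qquad\Phi(w^k)\ge-C(1+k/H)/h.
\]

\emph{The noise coordinates.} For each $0\le j<K$, take $\xi^j=-\sigma$ and prescribe \eqref{eq:kick} with $T=2\lfloor h^{-1/2}/8\rfloor<\ell$. Since $\beta^{-T}\le2$,
\[
p_{j+i}=\beta^i\Big(\sigma-\sum_{l=0}^i\beta^{-l}g_{j+l}\Big)\ge\beta^i\sigma/2\qquad(i\ge0).
\]
Hence $u_j\ge\sigma$, $u_{j+i}\ge\sigma/32$ for $i\le T$, and $u_{j+i}\ge0$ afterwards. The data are admissible. Realize them up to iteration $K+T+1$, and let $P_j$ be the even extension. The gain estimates of Lemma~\ref{lem:kick} apply with $\mu=1$. So $P_j'=0$ and $P_j\ge c\sigma^2$ from iteration $j+T+1\le j+H$ onward.

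\emph{Assembly.} Define $\tilde f$ and the noise as in Appendix~\ref{app:lower}, with $\mathcal J=\{0,\dots,K-1\}$ and $G^2=c_0hH(\Delta/K+\sigma^2)$. For $k\le K$, we have $\|\nabla\tilde f(w^k)\|^2\ge G^2$ and
\[
\tilde f(w^k)-\frac{\|\nabla\tilde f(w^k)\|^2}{2h}\ge-C_1c_0(H+k)\Big(\frac\Delta K+\sigma^2\Big)+c_1\sigma^2(k-H)_+.
\]
Note that $H+k\le2K$, $H+k\le2H+(k-H)_+$ and $H\sigma^2\le\Delta$. For small $c_0$, the right side is thus at least $-4C_1c_0\Delta\ge-\Delta$. Lemma~\ref{lem:trunc}, applied to the points reachable up to iteration $K$, completes the proof.
\end{proof}

\end{document}
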